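# The Exchange Rate Between Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who cannot sample from a distribution $P$ may be able to buy samples from $SP$ or from $TP$, where $S$ and $T$ are known corruption processes on a finite set. How many samples of the second kind is one sample of the first worth, if the comparison must hold for every model and every bounded loss? We determine this exchange rate exactly, for all $S$ and $T$. It is the minimum of a ratio of Fisher informations and the values of finitely many linear programs, one for each face of the simplex. Below this rate, one kind of sample can be turned into the other, without knowledge of $P$, up to an exponentially small error. Above it, some learning problem separates the two. We deduce a sharp strong data processing theorem for the minimax risk itself, a decision theoretic meaning for the less noisy order, and a necessary and sufficient condition for one combination of corrupted data sets to be better than another.

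## 1 Introduction

Data can be bought in many qualities, for instance with clean, noisy or partial labels. Van Rooyen and Williamson [17] asked how such purchases should be compared. They modelled a corruption by a Markov kernel $T$ and identified the ideal goal, a direct comparison of minimax risks. As these risks can rarely be computed, they compared bounds instead. They showed that a lower bound $f(n)$ obtained by Le Cam's method for clean data becomes $f(\alpha(T)n)$ for corrupted data, where $\alpha$ is the coefficient of ergodicity. Their upper bound has a different constant, and they left open which is at fault.

Here we compare the risks themselves. If samples from $SP$ can be converted into samples from $TP$, then any algorithm for the second kind of data can be run on the first. We find the largest rate at which this is possible.

Existing comparisons do not give this rate.

- Blackwell's theorem [2] converts one sample at a time, which is wasteful.
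- The less noisy order [9] passes to product kernels [14] and is characterized by $\chi^2$ divergences [11]. It compares mutual informations rather than risks under arbitrary losses.
- Blackwell dominance in large samples [12, 5] is governed by Rényi divergences and concerns a fixed finite set of unknowns. Here $P$ ranges over a continuum.
- For kernels without zeros, Gaussian approximation [10, 3] and the comparison of normal experiments [6] lead to the Fisher information ratio, and we do not claim that part of the formula as new. However, the approximation fails at the boundary of the simplex. Its error, of order $n^{-1/2}$, is also typically at least as large as the risks being compared.

Our contributions are:

- The exact exchange rate between any two corruptions, with exponentially small error uniformly over the simplex (theorem 1). Neither corruption need be reconstructible.
- A lower bound for corrupted learning that does not depend on any method of proof and has the best possible constant (theorem 2).
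- A Blackwell type theorem for the less noisy order, with the further condition that is needed when kernels have zeros (theorem 3).
- A complete comparison of combinations of corrupted data (theorem 4).
- For supervised learning with binary labels, a change of exchange rate at about $\log|X|$ examples per instance (theorem 5).

The main idea is to use the Gaussian approximation only as a proposal, on batches of fixed size, and to remove its error exactly by rejection sampling. The acceptance probability depends on the unknown $P$. We show that it can be simulated from a negligible fraction of the data. Examples and the longer proofs are in the appendix.

## 2 The Decision Theoretic Framework

### 2.1 Kernels, Risk and Deficiency

Let $\mathcal O$ be a finite set with at least two elements and $\mathbb P(\mathcal O)$ the set of distributions on it. Corruptions are Markov kernels $S:\mathcal O\rightsquigarrow\Sigma$ and $T:\mathcal O\rightsquigarrow\Omega$ into finite sets. We view them as column stochastic matrices without zero rows. The identity kernel $I$ represents clean data. We write $V\in[0,1]$ for total variation distance.

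A learning problem $(L,e)$ consists of an experiment $e:\Theta\to\mathbb P(\mathcal O)$ and a loss $L:\Theta\times A\to[0,1]$. Its minimax risk with $n$ samples corrupted by $S$ is
$$
\underline{\mathcal R}_L((Se)_n)=\inf_{\mathcal A}\sup_\theta\ \mathbb E_{z\sim (Se(\theta))^n}\,\mathbb E_{a\sim\mathcal A(z)}\Big[L(\theta,a)-\inf_{a'}L(\theta,a')\Big].
$$
The error of the best conversion of $n$ samples into $m$ samples is Le Cam's deficiency [10, 16],
$$
\delta(n,m)=\min_{K:\Sigma^n\rightsquigarrow\Omega^m}\ \max_{P\in\mathbb P(\mathcal O)}V\big(K(SP)^n,(TP)^m\big).
$$
Composing an algorithm with $K$ shows that, for every learning problem,
$$
\underline{\mathcal R}_L((Se)_n)\le \underline{\mathcal R}_L((Te)_m)+\delta(n,m).\tag{1}
$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$ or on the learning problem.

### 2.2 The Exchange Rate

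For $P$ of full support and $v\in\mathbb R^{\mathcal O}$ summing to zero, the Fisher information of $S$ is
$$
\mathcal I_S(P,v)=\sum_{s\in\Sigma}\frac{(Sv)_s^2}{(SP)_s}.
$$
Let $r_{\rm int}$ be the infimum of $\mathcal I_S(P,v)/\mathcal I_T(P,v)$ over all such pairs with $Tv\ne0$.

For a nonempty $F\subseteq\mathcal O$, let $\Sigma_F$ be the set of symbols that $S$ never produces from an input in $F$. Let $S_F$ consist of the rows of $S$ indexed by $\Sigma_F$. Define $\Omega_F$ and $T_F$ in the same way. Call a matrix *substochastic* if it is nonnegative with column sums at most one, and put
$$
r_F=\sup\{r\ge0:\ rT_F=MS_F\text{ for some substochastic }M\}.
$$
This is a linear program. Its value is infinite when $\Omega_F$ is empty.

**Definition 1.** The *exchange rate* from $S$ to $T$ is
$$
r^*(S,T)=\min\Big(r_{\rm int},\ \min_{\emptyset\neq F\subseteq\mathcal O} r_F\Big)\in[0,\infty].
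$$

**Theorem 1 (Exchange Rate).** *Let $S$ and $T$ be any corruptions and let $r>0$.*

*(a) If $r<r^*(S,T)$, then $\delta(n,\lfloor rn\rfloor)\le Ce^{-cn}$. Hence for all $n$ and all learning problems,*
$$
\underline{\mathcal R}_L((Se)_n)\le \underline{\mathcal R}_L((Te)_{\lfloor rn\rfloor})+Ce^{-cn}.
$$

*(b) If $r>r^*(S,T)$, then for every large $n$ there is a learning problem with finite $\Theta$ and $A$ for which*
$$
\underline{\mathcal R}_L((Se)_n)\ge \underline{\mathcal R}_L((Te)_{\lfloor rn\rfloor})+c.
$$

*The constants depend only on $S$, $T$ and $r$.*

The error in (a) is negligible for any risk that decays subexponentially. Some error is unavoidable when $m>n$ and $T$ is not constant, since $K(SP)^n$ is a polynomial of degree at most $n$ in $P$ while $(TP)^m$ has degree $m$.

## 3 Upper Bounds for the Conversion Error

### 3.1 Local Samplers

We first suppose that the input distribution is known approximately, and allow a random number of draws from it.

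**Definition 2.** Let $x^0$ be a distribution on a finite set. A *local sampler* for a map $g$ at $x^0$ is a randomized procedure that reads $N$ iid draws from an unknown $x$, with $N$ a stopping time, and returns a symbol from a finite set. For all $x$ in some neighbourhood of $x^0$, the output must have law exactly $g(x)$ and we must have $\Pr_x(N>t)\le Ce^{-ct}$. The *cost* of the sampler is $\mathbb E_{x^0}N$.

We use three elementary facts.

1. Each $\Pr_x(N>t)$ is a polynomial in $x$, so $\mathbb E_xN$ is continuous near $x^0$.
2. For fixed $\epsilon>0$, by the Chernoff bound, $k$ runs use more than $k(\mathbb E_xN+\epsilon)$ draws with probability at most $e^{-ck}$, uniformly near $x^0$.
3. Local samplers compose. Costs multiply by Wald's identity, and the tails remain exponential by the second fact.

Procedures that turn one coin of unknown bias into another are called Bernoulli factories [8]. We need one published result about them.

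**Theorem (Nacu and Peres [13]).** *Let $J\subset(0,1)$ be a closed interval and $f:J\to(0,1)$ real analytic. There is a procedure which, for every $p\in J$, turns tosses of a $p$-coin into one toss of an $f(p)$-coin, and for which the number of tosses has exponential tails.*

Call a $\{-1,1\}$-valued random variable a *signal*. Any variable in $[-1,1]$ can be randomly rounded to a signal with the same mean.

**Lemma 1.** *There is a universal $C$ such that for every $B\ge1$ the following have local samplers of cost at most $CB^2$:*

*(i) a signal of mean $Bu$ from signals of mean $u$, at $u=0$;*

*(ii) a signal of mean $B^2\xi$ from tosses of a $\xi$-coin, at $\xi=0$.*

Linear cost for amplifying a small probability, as in (ii), is known from the work of Huber [7].

Now fix $x^0\in\mathbb P(\Sigma)$. Call a symbol *rare* if $x^0$ gives it probability zero and *common* otherwise. Write $\Sigma_0$ and $\Sigma_1$ for these two sets. We describe a nearby $x$ by coordinates $(u,\xi)$, where $\xi$ is the restriction of $x$ to $\Sigma_0$ and $x^0+u$ is $x$ conditioned on $\Sigma_1$.

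**Lemma 2.** *Let $0<\gamma\le\frac12$. Let $a(u,\xi)$ be real analytic near the origin, with $\gamma\le a(0)\le1-\gamma$. Then a coin of probability $a$ has a local sampler at $x^0$ of cost at most*
$$
C\big(1+|\nabla_ua(0)|^2+|\nabla^2_ua(0)|+|\nabla_\xi a(0)|\big),
$$
*where $C$ depends only on $\gamma$ and $x^0$.*

All other derivatives affect only the size of the neighbourhood and the tail constants. It is therefore enough to find a proposal that matches its target approximately to second order.

### 3.2 A Gaussian Proposal

Write $\|u\|_{x^0}^2=\sum_{s\in\Sigma_1} u_s^2/x^0_s$.

**Lemma 3.** *Let $x^0$ and $y^0$ have full support on $\Sigma_1$ and $\Omega_1$. Let $r>0$ and let $\Lambda$ be a linear map between the corresponding spaces of zero-sum vectors, with $r\|\Lambda u\|_{y^0}^2\le\|u\|_{x^0}^2$. Put $k=\lceil m/r\rceil$. There are kernels $K_m:\Sigma_1^k\rightsquigarrow\Omega_1^m$ such that the ratios*
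$$
f_j(u)=\frac{(y^0+\Lambda u)^m(j)}{\big(K_m(x^0+u)^k\big)(j)},\qquad j\in\Omega_1^m,
$$
*satisfy $f_j(0)=1$ and, as $m\to\infty$,*
$$
\mathbb E_{j\sim(y^0)^m}\big[|\nabla f_j(0)|^2+|\nabla^2f_j(0)|\big]=o(m).
$$

By lemmas 2 and 3, a batch of $m$ common symbols can be made exact with $o(m)$ further draws. Rare symbols are converted individually, using the matrix $M$ from the definition of $r_F$. The two conversions read independent parts of the same sample, so their costs do not add. This is why $r^*$ is a minimum.

**Lemma 4.** *Let $0<r<r^*(S,T)$ and $Q\in\mathbb P(\mathcal O)$. There are a neighbourhood of $SQ$ and kernels $K_n$ such that*
$$
V\big(K_n(SP)^n,(TP)^{\lfloor rn\rfloor}\big)\le Ce^{-cn}
$$
*for all $n$ and all $P$ with $SP$ in that neighbourhood.*

### 3.3 From Local to Global

*Proof of theorem 1(a).* Choose $r<r'<r^*(S,T)$. For each $Q$, lemma 4 at rate $r'$ holds on a ball of some radius $\epsilon_Q$ about $SQ$. By compactness, finitely many of the open balls of radius $\epsilon_Q/2$ cover $S\,\mathbb P(\mathcal O)$. Let $\epsilon$ be the smallest $\epsilon_Q$ among them.

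Use a fraction $(1-r/r')/2$ of the sample to form an empirical distribution $\hat x$. Except with probability $Ce^{-cn}$, it lies within $\epsilon/4$ of $SP$. In that case one of the chosen centres satisfies $|\hat x-SQ|<3\epsilon_Q/4$, and any such centre satisfies $|SP-SQ|<\epsilon_Q$. Apply the kernel for that centre to the rest of the sample. For large $n$ this gives at least $\lfloor rn\rfloor$ outputs. The bound on the risk follows from (1). ∎

## 4 Lower Bounds for the Conversion Error

Each term in definition 1 is an obstruction. The first is seen at distance $n^{-1/2}$ from an interior point, and the others at distance $n^{-1}$ from a face.

**Lemma 5.** *Let $r>r^*(S,T)$. There is $c>0$ such that, for every large $n$, some finite set $\Theta\subset\mathbb P(\mathcal O)$ satisfies*
$$
\min_K\max_{P\in\Theta}V\big(K(SP)^n,(TP)^{\lfloor rn\rfloor}\big)\ge c.
$$

*Proof of theorem 1(b).* We use the usual randomization argument [16] and then reweight the loss. Put $m=\lfloor rn\rfloor$. By lemma 5 and the minimax theorem, there are $\pi\in\mathbb P(\Theta)$ and functions $f_P:\Omega^m\to[0,1]$ such that
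$$
\sum_{P\in\Theta}\pi_P\big(\mathbb E_{K(SP)^n}f_P-\mathbb E_{(TP)^m}f_P\big)\ge c\qquad\text{for all }K.
$$
Take $e(P)=P$, $A=\Omega^m$ and the loss $f_P(a)$. With data from $T$, the algorithm that returns its sample has some risk $\rho_P\in[0,1]$ at $P$. With data from $S$, every algorithm has risk at least $\rho_P+c$ at some $P$.

Now multiply the loss at $P$ by $(c/2)/(\rho_P+c/2)\le1$. The minimax risk becomes at most $c/2$ for $T$ and at least $(c/2)(1+c/3)$ for $S$. ∎

## 5 Ranking Corruptions

### 5.1 Strong Data Processing for the Minimax Risk

Define
$$
\eta(T)=\sup_{P,\,v\neq0}\frac{\mathcal I_T(P,v)}{\mathcal I_I(P,v)},\qquad
\beta(T)=\min_{z\in\mathcal O}\ \sum_{o\in\Omega_{\mathcal O\setminus\{z\}}}T_{oz}.
$$
The first is the contraction coefficient of $T$ for $\chi^2$ divergence, which equals that for KL divergence [1]. It is at most $\alpha(T)=\max_{z,z'}V(T(z),T(z'))$ [17, theorem 4]. The second is the least probability, over inputs, of an output that identifies the input with certainty.

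**Theorem 2.** *For every $T$, $r^*(I,T)=1/\eta(T)$ and $r^*(T,I)=\beta(T)$. In particular, if $\eta'>\eta(T)$ then for all $n$ and all learning problems*
$$
\underline{\mathcal R}_L((Te)_n)\ \ge\ \underline{\mathcal R}_L(e_{\lceil\eta'n\rceil})-Ce^{-cn}.
$$
*This statement fails for every $0<\eta'<\eta(T)$.*

*Proof.* For $S=I$ we have $r_{\rm int}=1/\eta(T)$ and $1/r_F=\max_{z\notin F}b_z$, where $b_z=\sum_{o\in\Omega_F}T_{oz}$. Take $z\notin F$, $z'\in F$ and $v=\delta_z-\delta_{z'}$. Letting $P$ tend to $t\delta_z+(1-t)\delta_{z'}$ gives $\eta(T)\ge(1-t)b_z$. Letting $t\to0$ gives $r_F\ge r_{\rm int}$.

For conversion from $T$ to $I$, the faces $\mathcal O\setminus\{z\}$ give $r^*(T,I)\le\beta(T)$. Conversely, keep only the outputs that identify their input, and thin them so that every input is retained with probability exactly $\beta(T)$. This produces clean samples at any rate below $\beta(T)$, so $r^*(T,I)\ge\beta(T)$ by lemma 5. The remaining claims follow from theorem 1. ∎

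This strengthens theorem 5 of [17] in two ways. It applies to the minimax risk rather than to a bound on it, and it replaces $\alpha$ by the optimal constant.

For binary label noise of rate $\sigma$ we have $\alpha=|1-2\sigma|$ and $\eta=(1-2\sigma)^2$. A clean risk of order $n^{-1/2}$ therefore forces, for large $n$, a corrupted risk of order at least $n^{-1/2}/|1-2\sigma|$. This matches the upper bound of [17], so here the slack was in the lower bound.

### 5.2 Relating $r^*$ to the Less Noisy Order

The kernel $S$ is *less noisy* than $T$ if $D_{KL}(SP',SP)\ge D_{KL}(TP',TP)$ for all $P,P'$ [9].

**Theorem 3.** *We have $\delta(n,\lfloor(1-\epsilon)n\rfloor)\to0$ for every $\epsilon\in(0,1)$ if and only if $S$ is less noisy than $T$ and $r_F\ge1$ for every $F$. The condition on faces is automatic when $T$ has no zero entries.*

*Proof.* By [11, theorem 1], the less noisy order is unchanged when KL divergence is replaced by $\chi^2$ divergence. For $P$ of full support, $\chi^2(SP',SP)=\mathcal I_S(P,P'-P)$. Other $P$ are reached as limits along segments from the interior. So $S$ is less noisy than $T$ exactly when $r_{\rm int}\ge1$. Now apply theorem 1. If $T$ has no zeros, every $\Omega_F$ is empty. ∎

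Section 8.1 shows that the condition on faces cannot be dropped in general.

### 5.3 Combinations of Corrupted Data

Consider two data sets. The first has $\lfloor a_in\rfloor$ samples corrupted by $S_i$ and the second has $\lfloor b_jn\rfloor$ samples corrupted by $T_j$, for finitely many $i$ and $j$. Say that the first *dominates* the second if, for every $\epsilon\in(0,1)$, the first at scale $n$ can be converted into the second at scale $(1-\epsilon)n$ with error tending to zero uniformly in $P$.

**Theorem 4.** *Domination holds if and only if both of the following hold.*

1. *For all $P$ and $v$, $\ \sum_ia_i\mathcal I_{S_i}(P,v)\ge\sum_jb_j\mathcal I_{T_j}(P,v)$.*
2. *For every nonempty $F$ there are nonnegative matrices $M_{ji}$ with $b_j(T_j)_F=\sum_iM_{ji}(S_i)_F$ for all $j$, such that for each $i$ the stacked matrix $(M_{ji})_j$ has column sums at most $a_i$.*

*When they hold, the error is exponentially small.*

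*Proof.* Put $a=\sum_ia_i$. Let $S$ choose $i$ with probability $a_i/a$, apply $S_i$, and report $i$ with the result. By the Chernoff bound, the first data set yields $(1-\epsilon)an$ iid samples from $SP$, and can itself be obtained from $(1+\epsilon)an$ such samples. Both conversions have exponentially small error. Define $b$ and $T$ in the same way. By theorem 1, domination is equivalent to $r^*(S,T)\ge b/a$. Writing this out gives the two conditions. ∎

Both conditions are convex in $(a_i)$. Finding the cheapest purchase that dominates a given data set is therefore a convex program.

## 6 What if There Are Many Instances?

In supervised learning, $S$ and $T$ act on the label and leave the instance alone. Let $X$ be a finite instance space with known marginal $\mu$, and let the conditional label distributions be arbitrary. Write $\delta_\mu(n,m)$ for the resulting deficiency.

For binary labels, put $v_t=(1-t,t)$ for $t\in\mathbb R$ and define
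$$
r_0(S,T)=\inf_t\frac{\|(Sv_t)_-\|_1}{\|(Tv_t)_-\|_1}.
$$
Here $(\cdot)_-$ is the negative part, and the infimum is over those $t$ for which the denominator is positive.

**Theorem 5.** *The following hold with constants depending only on $S$, $T$ and $r>0$.*

*(a) If $r<r^*(S,T)$, then $\delta_\mu(n,\lfloor rn\rfloor)\le C\sum_{x\in X}e^{-cn\mu(x)}$.*

*(b) For binary labels, if $r<r_0(S,T)$, then $\delta_\mu(n,\lfloor rn\rfloor)\le Ce^{-cn}$ for all $X$ and $\mu$.*

*(c) For binary labels, if $r>r_0(S,T)$ and $\mu$ is uniform on $d$ points, then $\delta_\mu(n,\lfloor rn\rfloor)\to1$ as $d\to\infty$ with $d\le n\le c\,d\log d$.*

So for binary labels and uniform $\mu$, the exchange rate is $r_0$ when $d\le n\ll d\log d$, while every rate below $r^*$ is available when $n\gg d\log d$.

For $t>1$, the ratio $\|(Tv_t)_-\|_1/\|(v_t)_-\|_1$ is at most $\alpha(T)$ and tends to $\alpha(T)$ as $t\to\infty$. The case $t<0$ is symmetric. Hence $r_0(I,T)=1/\alpha(T)$. The coefficient used in [17] is thus exactly right when instances are seldom repeated, and it gives way to $\eta(T)$ once each is seen many more than $\log d$ times.

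## 7 Conclusion

Two corruptions can be compared across all learning problems without computing any minimax risk. Fisher information governs the common symbols, Blackwell's order governs the rare ones, and there is no other obstruction.

Some questions remain. The constants in theorem 1(a) come from limiting and compactness arguments, and we do not know the best exponent. In theorem 5 we have not determined the rate when $n$ is of order $d\log d$, nor the rate below that scale for three or more labels.

## 8 Appendix

### 8.1 Examples

**Two levels of label noise.** Consider binary symmetric noise of rate $\sigma\in(0,\frac12)$ and put $\rho=1-2\sigma$. The Fisher information about the mean label $t\in(-1,1)$ is $\rho^2/(1-\rho^2t^2)$. The ratio of two such expressions is monotone in $t^2$, so
$$
r^*(S,T)=\frac{\rho_S^2}{\rho_T^2}\,\min\Big(1,\ \frac{1-\rho_T^2}{1-\rho_S^2}\Big).
$$
One label with 10% noise can be exchanged for $64/25$ labels with 25% noise. Getting it back takes $16/3$ of them.

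**Clean labels against noisy and partial labels.** This is the opening question of [17], and we use the three class kernels from that paper. A noisy label moves to each wrong class with probability $\sigma_1/2$, where $0<\sigma_1<1$. A partial label contains the true class and, independently, each wrong class with probability $\sigma_2$.

The coefficient $\eta$ is determined by pairs of inputs [15]:
$$
\eta(T)=\max_{z,z'}\ \sup_{0<t<1}\ \sum_o\frac{t(1-t)(T_{oz}-T_{oz'})^2}{tT_{oz}+(1-t)T_{oz'}}.
$$
The sum is concave in $t$. For these two kernels it is also symmetric about $\frac12$ and the same for all pairs of distinct inputs. Apply theorem 2 to the tagged mixture from the proof of theorem 4. It follows that $n$ clean labels dominate $n_1$ noisy and $n_2$ partial labels if and only if
$$
n\ \ge\ n_1\frac{(1-\frac32\sigma_1)^2}{1-\frac12\sigma_1}+n_2(1-\sigma_2).
$$
They are dominated by them if and only if $n\le n_2(1-\sigma_2)^2$. Between these thresholds, each data set is better for some learning problem.

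**A face that matters.** Let $\mathcal O=\{0,+,-\}$ and $0<\rho<1$. Both kernels report $0$ faithfully. On the other inputs, $T$ flips the sign with probability $(1-\rho)/2$, while $S$ reports the sign with probability $\rho^2$ and otherwise reports "?".

The two kernels carry the same information about the mass of $0$. Their informations about the mean sign $t$ satisfy $\rho^2/(1-t^2)\ge\rho^2/(1-\rho^2t^2)$. Hence $r_{\rm int}=1$, and $S$ is less noisy than $T$.

Now take $F=\{0\}$. Subtracting the columns $+$ and $-$ in $rT_F=MS_F$ and taking $\ell^1$ norms gives $r\rho\le\rho^2$. So $r^*(S,T)\le\rho<1$.

### 8.2 Proof of Lemma 1

Apply the theorem of Nacu and Peres to $f(p)=2p-\frac12$ on $[0.4,0.6]$. This doubles the mean of a signal. The tail bound is uniform near $p=\frac12$, because for integer $t$
$$
\Pr\nolimits_p(N>t)\le\big(2\max(p,1-p)\big)^t\,\Pr\nolimits_{1/2}(N>t).
$$
By iterating and scaling down, multiplication of the mean by any fixed constant has a local sampler at $0$.

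Next let $g(w)=\sum_{l\ge1}b_lw^l$ with real coefficients $|b_l|\le R^l$. Given signals of mean $w$, choose $l\geq1$ with probability $2^{-l}$. Multiply $l$ independent signals of mean $2Rw$, and multiply the result by $b_l/R^l$. The outcome lies in $[-1,1]$ and has mean $g(w)$. So $g$ has a local sampler at $0$ whose cost depends only on $R$.

For (ii), let $k=\lceil B^2\rceil$. The maximum of $k$ tosses has mean $w=1-(1-\xi)^k$. Moreover
$$
k\xi=k\big(1-(1-w)^{1/k}\big),
$$
and the Taylor coefficients of the right side lie in $[0,1]$. We obtain a signal of mean $k\xi$ at cost $Ck$, and scale it down.

For (i), let $k$ be odd with $B^2\le k\le B^2+2$. The majority of $k$ signals has mean $h(\sqrt k\,u)$, where, for independent uniform signs $X_i$,
$$
h(t)=\mathbb E\Big[\operatorname{sign}\Big(\sum_iX_i\Big)\prod_i\big(1+tX_i/\sqrt k\big)\Big].
$$
We have $h(0)=0$. Also $h'(0)=\mathbb E|\sum_iX_i|/\sqrt k\ge1/\sqrt3$, by Hölder's inequality and the bound $\mathbb E(\sum_iX_i)^4\le3k^2$. For complex $|t|\le1$, Cauchy–Schwarz gives $|h(t)|\le(1+1/k)^{k/2}\le\sqrt e$.

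By Cauchy's estimates, $|h'(t)-h'(0)|\le\frac14$ on a disc of universal radius $\epsilon<1$. Thus $h$ is injective there, and its image contains the disc of radius $\epsilon/4$. The inverse is bounded by one, so its coefficients satisfy $|b_l|\le(4/\epsilon)^l$. Applying the inverse to the majority gives a signal of mean $\sqrt k\,u$ at cost $Ck$, which we scale down. ∎

### 8.3 Proof of Lemma 2

Use as coordinates all the $\xi_s$ and all but one of the $u_s$. A draw conditioned on $\Sigma_1$ has a local sampler of cost one. For such a draw, $\mathbf 1\{\text{draw}=s\}-x^0_s$ has mean $u_s$. An unconditioned draw gives a $\xi_s$-coin.

Expand
$$
a-a(0)=\sum_{p,q}c_{pq}u^p\xi^q,
$$
and give each monomial the weight $w=|p|+2|q|\ge1$. By lemma 1, a product of at most $w$ independent signals gives a signal of mean $B^wu^p\xi^q$, at cost at most $CwB^2$.

Choose $B_1,B_2\ge1$ such that
$$
\sum_{w\le2}|c_{pq}|B_1^{-w}\le\frac\gamma2,\qquad\sum_{w\ge3}|c_{pq}|\,2^wB_2^{2-w}\le\frac\gamma2.
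$$
The first inequality can be met with
$$
B_1^2\le C\big(1+|\nabla_ua(0)|^2+|\nabla_u^2a(0)|+|\nabla_\xi a(0)|\big).
$$
The second holds for large $B_2$, because the coefficients grow at most geometrically and every exponent $2-w$ is negative.

Select a monomial with probability $|c_{pq}|B^{-w}/\gamma$, where $B=B_1$ if $w\le2$ and $B=B_2$ otherwise. These probabilities sum to at most one. Let $Z$ be the corresponding signal multiplied by the sign of $c_{pq}$, and let $Z=0$ if no monomial is selected. Then $\mathbb EZ=(a-a(0))/\gamma$. Return heads with probability $a(0)+\gamma Z\in[0,1]$.

Only finitely many samplers from lemma 1 are used, so they are valid on a common neighbourhood. The selected weight satisfies $\mathbb E2^w<\infty$, so the number of draws has exponential tails. The cost is at most
$$
2CB_1^2+\frac C\gamma\sum_{w\ge3}w|c_{pq}|B_2^{2-w}\le2CB_1^2+C.\qquad∎
$$

### 8.4 Proof of Lemma 3

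Use coordinates for $u$ that are orthonormal for $\|\cdot\|_{x^0}$. Define $\phi$ and $\psi$ by
$$
u_s/x_s^0=\langle u,\phi(s)\rangle,\qquad(\Lambda u)_o/y^0_o=\langle u,\psi(o)\rangle.
$$
They have mean zero under $x^0$ and $y^0$ respectively. Furthermore $\mathbb E\phi\phi^\top=I$ and $W:=r\,\mathbb E\psi\psi^\top\preceq I$.

Let $X\sim(x^0)^k$ and $J\sim(y^0)^m$, and put $u=h/\sqrt k$. The likelihood ratio of the input is
$$
\ell_h(X)=\prod_{i\le k}\big(1+\langle h,\phi(X_i)\rangle/\sqrt k\big).
$$
At $h=0$ it has gradient $G_k$ and Hessian $G_kG_k^\top-V_k$, where
$$
G_k=k^{-1/2}\sum_{i\le k}\phi(X_i),\qquad V_k=k^{-1}\sum_{i\le k}\phi(X_i)\phi(X_i)^\top.
$$
The likelihood ratio of the target has gradient $H_m$ and Hessian $D'=H_mH_m^\top-W_m$, where
$$
H_m=k^{-1/2}\sum_{i\le m}\psi(J_i),\qquad W_m=k^{-1}\sum_{i\le m}\psi(J_i)\psi(J_i)^\top.
$$
By the law of large numbers, $V_k\to I$ and $W_m\to W$ in $L^1$.

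Let $H\sim N(0,W)$ and $H'\sim N(0,I-W)$ be independent, and put $G=H+H'$. The central limit theorem, together with convergence of second moments, gives convergence in quadratic Wasserstein distance. So we can generate $X$ from $G$, and $J$ from $H$, using independent auxiliary randomness, in such a way that
$$
G_k-G\to0\quad\text{and}\quad H_m-H\to0\quad\text{in }L^2.
$$
Note that $H'$ is independent of $(H,J)$. Let $K_m$ be the conditional law of $J$ given $X$. Then
$$
\frac{\big(K_m(x^0+u)^k\big)(j)}{(y^0)^m(j)}=\mathbb E[\ell_h(X)\mid J=j].
$$
At $h=0$ this equals one. Its gradient there is $g=\mathbb E[G_k\mid J]$ and its Hessian is $D=\mathbb E[G_kG_k^\top-V_k\mid J]$.

Independence of $H'$ gives
$$
\mathbb E[G\mid J]=\mathbb E[H\mid J],\qquad\mathbb E[GG^\top-I\mid J]=\mathbb E[HH^\top-W\mid J].
$$
Since $H_m$ and $D'$ are functions of $J$, it follows that $H_m-g\to0$ in $L^2$ and $D'-D\to0$ in $L^1$. By the quotient rule, at $h=0$,
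$$
\nabla_hf_J=H_m-g,\qquad\nabla_h^2f_J=D'-D-g(H_m-g)^\top-(H_m-g)g^\top.
$$
As $g$ is bounded in $L^2$, we obtain $\mathbb E\big[|\nabla_hf_J|^2+|\nabla_h^2f_J|\big]\to0$. Returning from $h$ to $u$ multiplies both terms by $k=O(m)$. ∎

### 8.5 Proof of Lemma 4

Fix $r<r'<r^*(S,T)$, and fix $\gamma\in(0,\frac14)$ such that
$$
(1+4\gamma)/r'+2\gamma<1/r.
$$
Let $F$ be the support of $Q$, and put $x^0=SQ$ and $y^0=TQ$. The rare symbols are $\Sigma_0=\Sigma_F$ and $\Omega_0=\Omega_F$. Since $r'<r_F$, there is a substochastic $M$ with $r'T_F=MS_F$.

**Step 1: the target as a function of the input.** Let $E=\{Sv:\sum_zv_z=0\}$. Let $U$ be the space of zero-sum vectors supported on $\Sigma_1$. Since $r_{\rm int}>0$, $Sv=0$ implies $Tv=0$. So $\Lambda(Sv)=(Tv)|_{\Omega_1}$ is well defined on $E$.

Suppose $Sv\in E\cap U$. Then $S_Fv=0$, so $T_Fv=0$ and $\Lambda(Sv)$ sums to zero. Letting $P\to Q$ from the interior in $r'\mathcal I_T(P,v)\le\mathcal I_S(P,v)$ gives
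$$
r'\|\Lambda u\|_{y^0}^2\le\|u\|^2_{x^0}\tag{2}
$$
for $u\in E\cap U$.

Define $\Lambda$ on $U$ by first projecting onto $E\cap U$, orthogonally for $\|\cdot\|_{x^0}$. Then (2) holds on all of $U$, and $\Lambda u$ still sums to zero. The two definitions agree on $E\cap U$, so they extend to a linear map from the zero-sum vectors of $\mathbb R^\Sigma$ to $\mathbb R^{\Omega_1}$.

Let $y(x)$ be $y^0+\Lambda(x-x^0)$, normalized to a distribution on $\Omega_1$. It is analytic in $(u,\xi)$ near the origin and equals $y^0+\Lambda u$ when $\xi=0$. When $x=SP$, it is $TP$ conditioned on $\Omega_1$.

**Step 2: three streams.** Suppose for now that we have two independent infinite sequences of draws from $x$, a *main* sequence and a *side* sequence. From the main sequence form

- its *pattern*, in which every common symbol is replaced by $*$;
- the list of its common symbols, in order.

These two streams are iid and independent of each other. The second has law $x^0+u$. Every coin from lemma 2 below uses fresh side draws.

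**Step 3: the output pattern.** Put $\kappa=(1+\gamma)/r'$. To produce one output, read a Poisson$(\kappa)$ number of pattern symbols. The probability that exactly one is rare and that it equals $s$ is $\kappa\xi_se^{-\kappa\|\xi\|_1}$.

In that event, toss a coin of probability $e^{\kappa\|\xi\|_1}/(1+\gamma)$, which lemma 2 provides with $\gamma/2$ in place of $\gamma$. On heads, return $o\in\Omega_0$ with probability $M_{os}$. In all other cases return $*$.

The probability of returning $o$ is $(M\xi)_o/r'$, which equals $(TP)_o$ when $x=SP$. At $x^0$, each output uses $\kappa$ pattern symbols on average and no side draws.

**Step 4: the common outputs.** Apply lemma 3 at rate $r'$, which is possible by (2). Feed $k=\lceil m/r'\rceil$ common symbols to $K_m$ to obtain a proposal $j$. Accept it with probability
$$
a_j(u,\xi)=(1-\gamma)\,\frac{y(x)^m(j)}{\big(K_m(x^0+u)^k\big)(j)},
$$
and otherwise try again with fresh symbols.

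There are finitely many $j$, and each $a_j$ is analytic with $a_j(0)=1-\gamma$. So lemma 2 supplies these coins on a common neighbourhood of $x^0$. There, each trial returns $j$ with probability exactly $(1-\gamma)y(x)^m(j)$. The number of trials is geometric, and the accepted batch has law $y(x)^m$.

We bound the number of side draws at $x^0$. We have $a_j(u,0)=(1-\gamma)f_j(u)$, so lemma 3 controls the derivatives in $u$. Also
$$
\nabla_\xi a_j(0)=(1-\gamma)\sum_{i\le m}\nabla_\xi\log y(x)_{j_i}\big|_{x=x^0}.
$$
Under $(y^0)^m$ this is a sum of bounded, centred iid vectors, so its expected norm is $O(\sqrt m)$. By lemma 2, a trial uses $o(m)$ side draws on average.

Now fix $m$ so large that, at $x^0$, each output symbol uses on average at most $(1+3\gamma)/r'$ common symbols and at most $\gamma$ side draws.

**Step 5: assembly.** Let $N=\lfloor rn\rfloor$. Produce $N$ pattern outputs and $\lceil N/m\rceil$ batches. Replace the successive stars by the successive symbols of the batches. The two parts are independent. So when $x=SP$ is near $x^0$, the result has law exactly $(TP)^N$.

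Each common symbol occupies a geometric number of positions in the main sequence, with mean $1/(1-\|\xi\|_1)$. By facts 1 and 2 of section 3.1, after shrinking the neighbourhood, the following hold except with probability $Ce^{-cN}$:

- steps 3 and 4 each read only the first $(1+4\gamma)N/r'$ positions of the main sequence;
- together they use at most $2\gamma N$ side draws.

By the choice of $\gamma$, a sample of size $n$ supplies both initial segments. Run the procedure on this sample, and return an arbitrary output if either segment is exhausted. This defines $K_n$, and its error is at most $Ce^{-cn}$. ∎

### 8.6 Proof of Lemma 5

Put $m=\lfloor rn\rfloor$.

**The case $r>r_{\rm int}$.** Choose $Q$ and $v$ with $r\mathcal I_T(Q,v)>\mathcal I_S(Q,v)$, and let $\Theta=\{Q,\ Q+v/\sqrt n\}$. Apply the central limit theorem to the log likelihood ratios. The variational distances between the two input laws, and between the two target laws, converge to
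$$
2\Phi\big(\tfrac12\sqrt{\mathcal I_S(Q,v)}\big)-1\quad\text{and}\quad2\Phi\big(\tfrac12\sqrt{r\mathcal I_T(Q,v)}\big)-1,
$$
where $\Phi$ is the standard normal distribution function. The second limit is larger. A kernel cannot increase $V$, so in the limit its error is at least half the difference.

**The case $r>r_F$.** Let $Q$ be uniform on $F$ and fix a small $t>0$. Let $\Theta$ consist of $Q$ and the distributions
$$
P_z=(1-t/n)Q+(t/n)\delta_z,\qquad z\in\mathcal O.
$$
Suppose $K$ has error at most $\epsilon$ on $\Theta$.

For $o\in\Omega_F$, let $E_o$ be the event that the output contains a symbol of $\Omega_F$ and that the first such symbol is $o$. Let $M_{os}$ be the probability of $E_o$ when $K$ is given $n-1$ draws from $SQ$, with $s$ inserted at a uniformly random position. The events $E_o$ are disjoint, so $M$ is substochastic.

Under $(TQ)^m$ the event $E_o$ is impossible. Under $K(SQ)^n$ it therefore has probability at most $\epsilon$. For $s\notin\Sigma_F$, the input with $s$ inserted has density at most $1/(SQ)_s$ relative to $(SQ)^n$. Hence $M_{os}\le C\epsilon$ for these $s$.

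Under $P_z$, the component $\delta_z$ is used exactly once with probability $t+O(t^2)$, and more than once with probability $O(t^2)$. Thus
$$
\big(K(SP_z)^n\big)(E_o)=t\sum_{s\in\Sigma_F}M_{os}S_{sz}+O(t^2+\epsilon),\qquad
(TP_z)^m(E_o)=t\,\frac mn\,T_{oz}+O(t^2).
$$
So $\frac mnT_F$ lies within $C(t+\epsilon/t)$ of the compact set $\{MS_F: M\text{ substochastic}\}$. This set does not contain $rT_F$. Taking $t$ small and then $n$ large bounds $\epsilon$ below by a positive constant. ∎

### 8.7 Proof of Theorem 5

**(a)** Choose $r'<r^*(S,T)$ and $\epsilon>0$ with $(1+\epsilon)r<(1-\epsilon)r'$. Draw $\lfloor rn\rfloor$ new instances from $\mu$. Except with probability $2e^{-cn\mu(x)}$, the instance $x$ occurs at least $(1-\epsilon)n\mu(x)$ times in the input and at most $(1+\epsilon)rn\mu(x)$ times among the new instances. Condition on all the instances, and convert the labels at each $x$ separately by theorem 1(a). Summing the errors gives the claim.

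**(b)** Choose $r<r'<r_0$ and put $\lambda=\max(1,r')$. Let $S'$ apply $S$ with probability $1/\lambda$ and otherwise return a blank. Let $T'$ apply $T$ with probability $r'/\lambda$ and otherwise return a blank. Then
$$
\|S'v_t\|_1=1+\frac2\lambda\|(Sv_t)_-\|_1\ \ge\ 1+\frac{2r'}\lambda\|(Tv_t)_-\|_1=\|T'v_t\|_1.
$$
By scaling and continuity, $\|S'v\|_1\ge\|T'v\|_1$ for all $v\in\mathbb R^2$. Blackwell's theorem for two inputs [2] states that this condition implies $T'=MS'$ for a Markov kernel $M$.

Repeat the following step. With probability $1/\lambda$ take the next input example. Otherwise draw an instance from $\mu$ and give it a blank label. Apply $M$ to the label, and discard the example if the result is blank.

The retained examples are iid and corrupted by $T$. Run $\lceil\theta\lambda n\rceil$ steps, where $r/r'<\theta<1$. Except with probability $Ce^{-cn}$, this uses at most $n$ inputs and yields at least $rn$ outputs.

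**(c)** Choose $r'>r_0$ and $\theta>1$ with $\theta r'<r$, and put $k=\theta n/d\ge1$. A conversion of $n$ examples into $\lfloor rn\rfloor$ gives a conversion of a Poisson$(kd)$ number into a Poisson$(r'kd)$ number, with additional error $o(1)$. We show that the latter has error tending to one.

With Poisson sample sizes, the data at different instances are independent. At an instance with label distribution $v_t$, the vector $(n_s)$ of label counts has law
$$
E_S(t)=\Big(e^{-k}\prod_s\frac{(k(Sv_t)_s)^{n_s}}{n_s!}\Big)_{(n_s)}.
$$
This formula defines an element of $\ell^1$ for every real $t$, with
$$
\|E_S(t)\|_1=\exp\big(2k\|(Sv_t)_-\|_1\big).
$$
Differentiation in $t$ is convolution with a signed measure of norm at most $2k$. Hence $\|E_S^{(l)}(t)\|_1\le(2k)^l\|E_S(t)\|_1$. The same statements hold for $E_T$, with $r'k$ in place of $k$.

Since $r'>r_0$, there are $t^*\in\mathbb R$ and $c_0>0$ such that
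$$
\|E_T(t^*)\|_1-\|E_S(t^*)\|_1\ge c_0\qquad\text{for all }k\ge1.
$$
Let $D=\lceil C_1k\rceil$. Let $\nu_0,\dots,\nu_D$ be the Lagrange weights that evaluate a polynomial of degree $D$ at $t^*$ from its values at the nodes $i/D$. Then
$$
\|\nu\|_1\le\frac{(2D(|t^*|+1))^D}{D!}\le e^{C_2k}.
$$
Apply the interpolation remainder formula to each linear functional of norm one. For both $E=E_S$ and $E=E_T$ it gives
$$
\Big\|E(t^*)-\sum_i\nu_iE(i/D)\Big\|_1\le\frac{e^{Ck}(Ck)^{D+1}}{(D+1)!}\le\frac{c_0}4,
$$
provided that the constant $C_1$ is large enough.

Draw $t=i/D$ with probability $|\nu_i|/\|\nu\|_1$, and consider guessing the sign of $\nu_i$ from the counts. The Bayes error is
$$
\frac12-\frac{\|\sum_i\nu_iE(i/D)\|_1}{2\|\nu\|_1}.
$$
So the two Bayes errors satisfy $b_S-b_T\ge c_0e^{-C_2k}/4$. This is at least $d^{-1/4}$ when $n\le c\,d\log d$, $c$ is small and $d$ is large.

Now draw $t$ independently at each of the $d$ instances, and apply the Bayes rule for $T$ at each. On true data from $T$, the fraction of wrong guesses is $b_T+O(d^{-1/2})$ in probability.

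On converted data, the guesses are a randomized function of the data from $S$. Given those data and the guesses, the errors are independent. Their conditional probabilities are at least the posterior Bayes errors, which are iid with mean $b_S$. So the fraction of wrong guesses is at least $b_S-O(d^{-1/2})$ in probability.

The event that this fraction is below $(b_S+b_T)/2$ thus has probability tending to one for true data and to zero for converted data. Hence the conversion error, averaged over the prior, tends to one, and so does its maximum. ∎
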